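# Induced Matchings and the Price of Incentive Compatibility in Real-Time Peer-to-Peer Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A peer-to-peer (P2P) electricity market should be efficient, incentive compatible, cost recovering and revenue adequate. These properties conflict, and online P2P mechanisms reach long-run efficiency by assuming that agents are truthful. We determine on which trading networks that assumption can be dropped. We consider $N$ producers and consumers on a bipartite network, with capacities of at most one unit, marginal costs and utilities in $[0,1]$, the option not to trade, and no line limits or time coupling. The deciding quantity is the induced matching number $\nu$, the largest number of trading pairs with no link between any two pairs. Every online mechanism with the last three properties has worst-case regret at least $2\nu T/81$ over $T$ steps, even if no agent's costs ever change. For unit block bids, a deterministic clock auction has regret at most $\nu T$, so the optimal regret is $\Theta(\nu T)$ on every network. For arbitrary private convex costs and capacities, a randomized mechanism has expected regret $O(TN^{2/3}(\nu\ln(eN/\nu))^{1/3})$. Hence the loss per agent and step can vanish if and only if $\nu=o(N)$. If messages are relayed honestly, both mechanisms can run in $O(\epsilon^{-1}\ln N)$ rounds of neighbor communication per step, at an extra loss of $\epsilon N$ per step.

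**Index Terms**—Peer-to-peer electricity market, real-time market, incentive compatibility, non-stationary regret, double auction, induced matching.

## NOMENCLATURE

### Functions

- $C_i,\ U_j$: Production cost and consumption utility.
- $S_i(p),\ D_j(p)$: Supply and demand at price $p$.
- $W,\ W^*$: Social welfare and its maximum.
- $R(T)$: Non-stationary regret.

### Numbers and Indexes

- $i,\ j,\ n$: Indices for producers, consumers and agents.
- $N,\ T$: Numbers of agents and time steps.
- $\nu$: Induced matching number.
- $L$: The quantity $\nu\ln(eN/\nu)$.

### Sets

- $\Omega_p,\ \Omega_c$: Producers and consumers.
- $\omega_n,\ \omega(K)$: Neighbors of an agent and of a set $K$.

### Variables

- $x_{ij},\ x_n$: Trade on a link and total trade of an agent.
- $\pi,\ q_j$: Producer clock and consumer price floor.
- $z_n$: Posted price.

## I. INTRODUCTION

In a P2P electricity market, participants trade bilaterally with their neighbors in a trading network [1]–[3]. In real time the market must be cleared repeatedly as costs and availability change. Guo et al. [1] treat this as an online optimization problem and measure efficiency by non-stationary regret. They assess their mechanism against four properties: efficiency, incentive compatibility, cost recovery and revenue adequacy. Citing Hurwicz [4], they note that the four cannot hold together, and they assume that agents are truthful.

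This leaves a basic question open. The classical impossibility theorems [4], [5] concern exact efficiency in a single clearing. An online market only asks for a small average loss, and it has many agents and many time steps to work with. How small can the loss be when agents are strategic, and how does it depend on who may trade with whom?

The answer is known when everybody may trade with everybody and each agent has one unit. McAfee's trade reduction [6] then gives up at most one trade. It has been extended to spatially distributed markets [7] and to separate constraints on each side of the market [8]. The closest work is that of Babaioff, Cai, Gonczarowski and Zhao [9], who treat bipartite trading graphs. They group agents with identical neighborhoods into classes. Their mechanism obtains a fraction $1-d/q$ of the optimal gains from trade when this fraction is at least $1/2$. Here $d$ bounds the number of classes an agent can trade with, and $q$ is the smallest positive number of efficiently trading agents in a class. The guarantee is void if a single trading agent has a neighborhood of its own, as happens when peers choose their partners individually.

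For agents with many units, MUDA [10] is asymptotically efficient on the complete network. Recent results for general matching markets use known distributions and obtain constant fractions of the expected gains [11], [12], or study the subsidy required for exact efficiency [13]. We know of no earlier characterization of the networks on which a truthful mechanism can be nearly efficient without distributional knowledge.

We give such a characterization for markets of producers and consumers that satisfy Assumption 1 below. The contributions are as follows.

- We show that time does not remove the conflict between the four properties. Every online mechanism that has the other three, even in expectation over the whole horizon, loses $\Omega(\nu)$ per step in the worst case.
- For unit block bids we give a clock auction that loses at most $\nu$ per step. This determines the optimal loss of every network up to an absolute constant.
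- For general convex costs, including the quadratic costs of [1], we prove that the loss per agent can vanish exactly when $\nu=o(N)$. In this case our upper and lower bounds give the same condition but different rates.

Section II states the model and Section III the mechanisms. Section IV contains the regret bounds and the market properties. Section V works out examples, and Section VI concludes.

## II. REAL-TIME PEER-TO-PEER MARKET WITH STRATEGIC AGENTS

### A. Peer-to-Peer Trading

The trading network $G$ is a public bipartite graph on $\Omega_p\cup\Omega_c$ without isolated agents. At each time step a quantity $x_{ij}\ge0$ is traded on each link, and $x_n$ is the sum of the trades of agent $n$. Each link carries one quantity, so the reciprocity constraints of [1] hold exactly.

The private *type* of an agent is its capacity together with its cost or utility function. Types may change arbitrarily between steps.

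**Assumption 1.**

(a) Agent $n$ can trade any quantity in $[0,s_n]$ and no more, where $s_n\le1$.

(b) Each $C_i$ is convex and each $U_j$ is concave. These functions are continuous, vanish at zero and have slopes in $[0,1]$.

(c) Profit is payment minus cost for a producer, and utility minus payment for a consumer.

(d) There are no line limits and no constraints coupling different steps.

The bounds in (a) and (b) fix the units of energy and money. A *unit block bid* is a type with $s_n=1$ and $C_i(x)=c_ix$ or $U_j(x)=v_jx$.

An *induced matching* is a set of links $(i_1,j_1),\dots,(i_m,j_m)$ such that $i_r$ is adjacent to $j_u$ only when $r=u$. The largest possible $m$ is $\nu=\nu(G)$.

### B. Social Welfare and Admissible Mechanisms

The welfare of one step is

$$W(x)=\sum_{j\in\Omega_c}U_j(x_j)-\sum_{i\in\Omega_p}C_i(x_i).\tag{1}$$

Its maximum is $W^*$. An online mechanism receives reports at each step and chooses trades and payments. It may use earlier reports and randomization. For a fixed sequence of truthfully reported types, its non-stationary regret is

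$$R(T)=\sum_{t=1}^T\big(W_t^*-\mathbb E\,W_t\big).\tag{2}$$

We require three properties.

1. *Incentive compatibility:* for any fixed reports of the others, truthful reporting maximizes an agent's profit.
2. *Cost recovery:* a truthful agent's profit is nonnegative.
3. *Revenue adequacy:* consumers pay at least as much as producers receive.

A mechanism is *weakly admissible* if these hold in expectation for totals over the horizon. It is *strongly admissible* if it uses no earlier reports and they hold at every step for every random outcome. Strong admissibility implies weak admissibility. Our lower bound applies to the weak notion, and our mechanisms satisfy the strong one.

We omit the index $t$ when discussing one step. We write $S_i(p)$ for the largest maximizer of $px-C_i(x)$, and $D_j(p)$ for the largest maximizer of $U_j(x)-px$.

## III. TRUTHFUL P2P MARKET MECHANISMS

### A. Clock Auction for Unit Block Bids

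Let $P$ and $Q$ be the producers and consumers that are still active. For $K\subseteq Q$ put $\omega_P(K)=\omega(K)\cap P$. Call $K$ *tight* if it is nonempty and $|\omega_P(K)|\le|K|$.

The producers' price falls while no set is tight. When a tight set appears, its consumers either all accept the current price or lose one member. Algorithm 1 is a deferred-acceptance auction in the sense of [14]. Its use of minimal tight sets resembles the use of minimal overdemanded sets in [15].

---

**Algorithm 1** Clock auction (one time step)

Start with $P=\Omega_p$, $Q=\Omega_c$, $\pi=1$ and all $q_j=0$. Break ties between bids by index. Repeat the following until no agent is active.

1. If no set is tight, remove the active producer $i$ of highest cost and set $\pi=c_i$.
2. Otherwise choose an inclusion-minimal tight set $K$, by a rule that depends only on $P$ and $Q$. Let $j$ be its consumer of lowest value.
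   - (a) If $v_j\le\pi$, remove $j$ and set $q_{j'}=\max\{q_{j'},v_j\}$ for the other $j'\in K$.
   - (b) If $v_j>\pi$, match $K$ perfectly with $\omega_P(K)$. Each of these producers receives $\pi$, and each $j'\in K$ pays $\max\{q_{j'},\pi\}$. Remove all of them.

---

**Lemma 1.** *Every set $K$ chosen in Step 2 has a perfect matching with $\omega_P(K)$. Moreover,*

$$|\omega_P(J)|\ge|J|+1\qquad\text{for all }\ \emptyset\ne J\subsetneq K.\tag{3}$$

*Proof.* We first show that every active consumer has an active neighbor. Until Step 1 first occurs, $\pi=1$ and no producer leaves. After each Step 1, Hall's condition $|\omega_P(J)|\ge|J|$ holds for all $J\subseteq Q$, since the inequality was strict for nonempty $J$ just before. Step 2(a) preserves this condition. So does Step 2(b), because for $J$ disjoint from $K$,

$$|\omega_P(J)\setminus\omega_P(K)|\ge|J\cup K|-|K|=|J|.$$

Minimality of $K$ gives (3). If $|K|\ge2$, apply (3) to a subset of size $|K|-1$. If $|K|=1$, use the active neighbor. In both cases $|\omega_P(K)|=|K|$, and Hall's theorem gives the matching. $\square$

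The algorithm runs in polynomial time. A set of consumers contains a tight subset exactly when, after duplicating some member, the set cannot be matched into $P$. Discarding consumers while a tight subset remains yields a minimal one.

### B. Zonal Mechanism for Convex Costs

A convex agent may reduce its quantity to move its price. We prevent this by random halving with Vickrey rationing, as in [10]. On a network one price does not suffice, so each half supplies a whole map of price zones to the other. Set

$$k=\lceil (N/L)^{1/3}\rceil,\qquad L=\nu\ln(eN/\nu)\le N.$$

Any upper bound on $\nu$ that is at most $N$ may replace $\nu$, both here and in Theorem 3.

*1) Forming the zones:* Given a set $A$ of agents, round their marginal costs up and their marginal utilities down to multiples of $1/k$. Welfare maximization on $A$ is then a minimum-cost flow problem with costs in $\frac1k\mathbb Z$. It therefore has optimal dual prices $\lambda_n\in\frac1k\mathbb Z$, which we clip to $[0,1]$ (see Lemma 3). Choose them using only the reports of $A$. Define prices for all agents by

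$$z^A_i=\max\big(\{0\}\cup\{\lambda_j:j\in A\cap\omega_i\}\big),\qquad z^A_j=\min_{i\in\omega_j}z^A_i.\tag{4}$$

*2) Trading within the zones:* Given prices $z$ and a set $B$ of agents, put $y_i=S_i(z_i)$ and $y_j=D_j(z_j)$. Let $\mathcal F_z(B)$ be the set of trades that satisfy $x_n\le y_n$ and use only links within $B$ with $z_i=z_j$. Define the surpluses

$$g_i(x)=z_ix-C_i(x),\qquad g_j(x)=U_j(x)-z_jx.$$

Each $g_n$ is nondecreasing on $[0,y_n]$, and $W(x)=\sum_{n\in B}g_n(x_n)$ on $\mathcal F_z(B)$. For $n\in B$, let $H_n(x)$ be the total surplus of the *other* agents of $B$ on the *same* side of the market. The premium of $n$ is

$$f_n=\max_{x'\in\mathcal F_z(B)}H_n(x')-H_n(x)\ \ge0.\tag{5}$$

---

**Algorithm 2** Zonal mechanism (one time step)

1. Assign each agent to $A$ or $B$ by an independent fair coin.
2. Compute $z^A$ and $z^B$ by (4).
3. With $z=z^A$, choose $x\in\mathcal F_z(B)$ maximizing $W$. Each consumer $j\in B$ pays $z_jx_j+f_j$, and each producer $i\in B$ receives $z_ix_i-f_i$.
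4. Clear $A$ in the same way with $z=z^B$.

---

The next lemma, a form of the Mendelsohn–Dulmage property [16], separates the two sides of the market.

**Lemma 2.** *Every maximizer of $W$ over $\mathcal F_z(B)$ maximizes both the total consumer surplus and the total producer surplus.*

*Proof.* Let $x'$ and $x''$ maximize these two totals, respectively. Augmenting paths never reduce an agent's volume, so we may assume that both are maximum flows.

A minimum cut is given by a set $K$ of consumers and the set $\Gamma$ of their neighbors along permitted links. In every maximum flow, the producers of $\Gamma$ are at their limits $y_i$ and sell only to $K$. The consumers outside $K$ are at their limits $y_j$.

Use $x'$ on $K\cup\Gamma$ and $x''$ on the remaining agents. The result is feasible. It gives every consumer at least $x'_j$ and every producer at least $x''_i$. So both maxima can be attained together, and every maximizer of their sum attains both. $\square$

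## IV. MARKET ANALYSIS

### A. Non-Stationary Regret Analysis

Assumption 1 is in force throughout.

**Theorem 1.** *For every network, every horizon and every weakly admissible mechanism, there are unit block bids, constant in time, for which*

$$R(T)\ge\tfrac{2}{81}\,\nu T.$$

*Proof.* See Appendix A. $\square$

In these instances the optimal trades never change. Bounded path variation, as assumed in [1], therefore cannot give sublinear regret once incentive compatibility is added to cost recovery and revenue adequacy.

For unit block bids, let $G_p$ be the subgraph induced by the producers with $c_i<p$ and the consumers with $v_j>p$.

**Theorem 2.** *For unit block bids, Algorithm 1 is strongly admissible, and at every step*

$$W^*-W\le\int_0^1\nu(G_p)\,dp\le\nu.\tag{6}$$

*Thus, on every network, the optimal worst-case regret for these bids lies between $2\nu T/81$ and $\nu T$.*

*Proof.* See Section IV-B and Appendix B. $\square$

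For these bids, $W^*$ is the integral over $p$ of the maximum matching size of $G_p$ (Lemma 3). So at each price level, truthfulness costs at most an induced matching out of a maximum matching.

**Theorem 3.** *For all types allowed by Assumption 1, Algorithm 2 is strongly admissible and*

$$R(T)\le7\,N^{2/3}L^{1/3}\,T.\tag{7}$$

*Proof.* See Section IV-B and Appendix C. $\square$

Since $u\ln(e/u)\to0$ as $u\to0$, Theorems 1 and 3 give the characterization.

**Corollary 1.** *Consider a sequence of networks and all types allowed by Assumption 1. There are admissible mechanisms whose worst-case value of $R(T)/(NT)$ tends to zero if and only if $\nu/N\to0$. This holds for both weak and strong admissibility.*

Neither mechanism needs a network-wide coordinator.

**Corollary 2.** *Let $0<\epsilon\le1$. Suppose that agents relay messages and carry out computations honestly, and that messages may contain many bids. Both mechanisms have strongly admissible versions that use at most $4\epsilon^{-1}\ln N$ rounds of neighbor communication per step. Their regret bounds $\nu T$ and (7) increase by at most $\epsilon NT$.*

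*Proof.* Partition the network once, before any reports, by ball growing [17]. In the remaining graph, grow a ball around any agent until its next layer contains at most $\epsilon$ times as many agents as the ball. Its radius is at most $\ln N/\ln(1+\epsilon)\le2\epsilon^{-1}\ln N$. Make the ball a cluster, exclude that layer, and repeat.

At most $\epsilon N$ agents are excluded, and each reduces $W^*$ by at most one. Every cluster with more than one agent sends its reports to its center, which runs the mechanism and returns the result.

No link joins two clusters, so their induced matching numbers satisfy $\sum_c\nu_c\le\nu$. The log-sum inequality then gives $\sum_cL_c\le L$, and Hölder's inequality gives $\sum_cN_c^{2/3}L_c^{1/3}\le N^{2/3}L^{1/3}$. $\square$

### B. Desirable Properties of the Mechanisms

*1) Market efficiency:* This is quantified by (6) and (7).

*2) Incentive compatibility:* Consider Algorithm 1, fix a consumer $j$, and fix all other bids. In a Step 2 with $j\in K$, let $\tau$ be the minimum of $\pi$ and the other values in $K$. Consumer $j$ is removed in Step 2(a) if $v_j<\tau$, and is not if $v_j>\tau$. Whenever it is not removed, the result of the step is independent of its bid, and its eventual payment is raised to at least $\tau$.

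Hence all bids with which $j$ trades produce the same run and the same payment $\tau^*$, the largest of these thresholds. If such bids exist, $j$ trades when it bids above $\tau^*$ and does not when it bids below. Truthful bidding is therefore optimal.

For a producer, the threshold in each Step 1 is the highest cost among the other active producers. If it survives, $\pi$ becomes that threshold. When it trades, it receives the last and smallest threshold, so the same argument applies.

In Algorithm 2, an agent $n\in B$ has no influence on $z^A$. By (5), its profit under any report is

$$g_n(x_n)+H_n(x)-\max_{x'\in\mathcal F_z(B)}H_n(x'),\tag{8}$$

where $g_n$ is its true surplus. The last term does not depend on its report, because the maximum can be attained with $x'_n=0$.

Take the outcome of any report, and reduce the trades of $n$ if they exceed its true $y_n$. This does not lower $g_n$ or change $H_n$, and it gives a point of the truthful feasible set. By Lemma 2, the truthful outcome maximizes $g_n+H_n$ over that set. So no report does better than the truth.

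*3) Cost recovery:* In Algorithm 1, active producers have $c_i\le\pi$, and trading consumers have $v_j\ge\max\{q_j,\pi\}$. In Algorithm 2, the truthful outcome maximizes $g_n+H_n$, and $g_n\ge0$ on the feasible set. Hence (8) is nonnegative.

*4) Revenue adequacy:* In Algorithm 1, each consumer pays at least what its partner receives. In Algorithm 2, the posted-price payments cancel on every link and the premiums are nonnegative.

## V. CASE STUDIES

### A. Nested Preferences

Suppose producers are ranked by emissions and each consumer accepts all producers up to a personal limit. The neighborhoods are nested, so $\nu=1$. With unit block bids, Algorithm 1 loses at most one unit of welfare per step, whatever the market size.

For example, let consumer $j$ accept producers $1,\dots,j$ for $j=1,\dots,m$, with all costs $0$ and all values $1$. Every class in the sense of [9] is a singleton, so that guarantee does not apply. The Vickrey–Clarke–Groves mechanism pays each producer $1$, charges nothing, and has deficit $m$.

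Algorithm 1 removes consumer $1$. No set is then tight, so it removes one producer and the clock falls to $0$. The other $m-1$ consumers trade, with no deficit.

### B. Number of Trading Partners

Limiting the number of partners saves communication, but it has an incentive cost. Suppose $G$ has a perfect matching and average degree $d$. Call two links of this matching conflicting if another link joins them. There are at most $Nd/2-N/2$ conflicts, so Turán's theorem gives $\nu\ge N/(4d)$. By Theorem 1, the worst-case loss per agent and step is at least $1/(162d)$.

Disjoint complete communities of $d$ producers and $d$ consumers have $\nu=N/(2d)$. For unit block bids, Theorem 2 bounds their loss per agent and step by $1/(2d)$. Among networks with a perfect matching, a loss of $\epsilon$ therefore requires $\Omega(1/\epsilon)$ partners per agent on average, and $O(1/\epsilon)$ well-chosen partners suffice.

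Many partners alone do not suffice. Take $m$ disjoint trading pairs. Add $m$ producers linked to all consumers and $m$ consumers linked to all producers. Every degree is at least $N/4$, yet $\nu\ge N/4$, so the worst-case loss per agent does not vanish.

## VI. CONCLUSION

Under Assumption 1, the induced matching number decides whether a real-time P2P market can combine incentive compatibility, cost recovery and revenue adequacy with a vanishing loss per agent. For unit block bids it also gives the optimal regret up to a constant factor.

The main gap concerns general convex costs, where the optimal loss per step is only located between $\Omega(\nu)$ and $O(N^{2/3}L^{1/3})$. On the complete network, [10] has a better rate than (7). Our mechanisms may leave a monetary surplus, and they use more than one exchange of messages per step. Prosumers with resale, must-run units and line limits are not covered.

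## APPENDIX A
### PROOF OF THE REGRET LOWER BOUND

We apply the information-rent argument of [5] to many pairs at once. Take an induced matching $(i_r,j_r)$, $r=1,\dots,\nu$. Give all other producers cost $1$ and all other consumers value $0$. Trade on a link outside the matching then creates no positive welfare.

Each matched agent is independently *strong* with probability $2/3$ and *weak* otherwise. A strong producer has cost $0$ and a weak one has cost $5/6$. A strong consumer has value $1$ and a weak one has value $1/6$. Types stay fixed over time. All quantities below are averages over the $T$ steps.

Let $a_r$ be the expected trade on link $r$ given that $i_r$ is weak and $j_r$ is strong. Let $b_r$ be the same quantity in the reverse case, and put $Y=\sum_r(a_r+b_r)$.

The gain per unit on link $r$ is $1$ with probability $4/9$. It is $1/6$ in each mixed case, which has probability $2/9$, and it is negative otherwise. Hence

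$$\mathbb EW^*=\frac{4\nu}9+\frac{2\nu}{27},\qquad \mathbb EW\le\frac{4\nu}9+\frac Y{27}.\tag{9}$$

A strong producer $i_r$ can report the weak type at every step. It then earns the weak type's profit, which is nonnegative in expectation, plus $5/6$ for each unit sold. By incentive compatibility, its expected profit when strong is at least $\frac56\cdot\frac23a_r$. Its unconditional expected profit is thus at least $\frac{10}{27}a_r$. In the same way, $j_r$ earns at least $\frac{10}{27}b_r$.

All other expected profits are nonnegative. By revenue adequacy, total expected profit is at most $\mathbb EW$. Therefore

$$\frac{10}{27}Y\le\frac{4\nu}9+\frac Y{27},$$

which gives $Y\le4\nu/3$. By (9), $\mathbb E(W^*-W)\ge2\nu/81$. Some realization of the types has regret at least $2\nu T/81$. $\square$

## APPENDIX B
### PROOF OF THE REGRET BOUND FOR THE CLOCK AUCTION

We use a standard decomposition of welfare by price levels. For $K\subseteq\Omega_c$, put

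$$\phi_p(K)=\sum_{i\in\omega(K)}S_i(p)+\sum_{j\notin K}D_j(p),\qquad\mu(p)=\min_K\phi_p(K).$$

By max-flow min-cut, $\mu(p)$ is the largest volume that can be traded voluntarily at the common price $p$. Also put

$$w_p(x)=\sum_j\min\{x_j,D_j(p)\}-\sum_i\big(x_i-S_i(p)\big)_+.$$

**Lemma 3.** *Under Assumption 1,*

$$W(x)=\int_0^1w_p(x)\,dp,\qquad W^*=\int_0^1\mu(p)\,dp.$$

*Optimal dual prices satisfy $\lambda_j\le\lambda_i$ on every link, and they remain optimal when clipped to $[0,1]$.*

*Proof.* Integrating the marginal values gives

$$U_j(x)=\int_0^1\min\{x,D_j(p)\}\,dp,\qquad C_i(x)=\int_0^1(x-S_i(p))_+\,dp.$$

This proves the first identity. Since $\sum_{j\in K}x_j\le\sum_{i\in\omega(K)}x_i$, we have $w_p(x)\le\phi_p(K)$ for every $K$. Hence $W^*\le\int_0^1\mu$.

By convex duality, $W^*$ is the minimum of the sum of the agents' best profits at prices $\lambda_n$, subject to $\lambda_j\le\lambda_i$ on every link. Clipping to $[0,1]$ preserves these constraints and increases no profit. For clipped optimal prices,

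$$W^*=\sum_i\int_0^{\lambda_i}S_i(p)\,dp+\sum_j\int_{\lambda_j}^1D_j(p)\,dp\ \ge\int_0^1\phi_p(\{j:\lambda_j>p\})\,dp\ \ge\int_0^1\mu(p)\,dp.\quad\square$$

Let $x$ be the outcome of Algorithm 1, and fix $p\in(0,1)$ different from every bid. By Lemma 3, it suffices to show that

$$\mu(p)-w_p(x)\le\nu(G_p).\tag{10}$$

Call a producer *cheap* if $c_i<p$ and a consumer *high* if $v_j>p$. Then $w_p(x)$ is the number of high consumers that trade, minus the number of trading producers that are not cheap.

*1) Reduction to a counting problem.* Pause the run just before Step 1 first removes a cheap producer, or at the end if this never happens. Let $P^*$ and $Q^*$ be the active sets at the pause. Before the pause $\pi>p$, and afterwards $\pi<p$. All members of $P^*$ are cheap.

Call a Step 2 before the pause a *high step* if all consumers in its set $K$ are high. Every trade before the pause occurs in a high step. So does every removal of a high consumer before the pause. Let $K_1,\dots,K_m$ be the sets of the high steps in order, and let $Z$ be their union.

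Let $\alpha$ be the number of cheap producers that trade before the pause, and let $\beta$ be the number of high consumers in $Q^*$. After the pause, Step 2(a) cannot remove a high consumer, so all these $\beta$ consumers trade. Every producer that trades after the pause is cheap. Therefore

$$w_p(x)=\alpha+\beta.$$

Every cheap producer has either traded before the pause or lies in $P^*$. Every high consumer outside $Z$ lies in $Q^*$. Therefore

$$\mu(p)\le\phi_p(Z)\le\alpha+|\omega(Z)\cap P^*|+\beta-|Z\cap Q^*|.$$

Subtracting gives

$$\mu(p)-w_p(x)\le|\omega(Z)\cap P^*|-|Z\cap Q^*|.\tag{11}$$

*2) Counting backwards in time.* Put $Z_r=K_r\cup\dots\cup K_m$ and $Z_{m+1}=\emptyset$. The right side of (11) equals $\sum_r\delta_r$, where

$$\delta_r=\big|(\omega(K_r)\setminus\omega(Z_{r+1}))\cap P^*\big|-\big|(K_r\setminus Z_{r+1})\cap Q^*\big|.$$

If step $r$ is a trade, all active neighbors of $K_r$ leave, so $\delta_r\le0$.

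Suppose instead that step $r$ removes a consumer $j_r$. Let $P_r\supseteq P^*$ be the active producers at that step, and define

$$J_r=K_r\cap Z_{r+1},\qquad I_r=\omega_{P_r}(K_r)\cap\omega(Z_{r+1}).$$

We have $j_r\notin J_r$. Every member of $K_r\setminus(J_r\cup\{j_r\})$ is high and belongs to no later high step, so it lies in $Q^*$. The second term of $\delta_r$ thus equals $|K_r|-|J_r|-1$. By Lemma 1, the first term is at most $|K_r|-|I_r|$. Hence

$$\delta_r\le|J_r|+1-|I_r|.$$

If $J_r\ne\emptyset$, then $I_r\supseteq\omega_{P_r}(J_r)$, and (3) gives $\delta_r\le0$. If $J_r=\emptyset$, then $\delta_r\le1$, and equality requires

$$I_r=\emptyset\qquad\text{and}\qquad\omega_{P_r}(K_r)\subseteq P^*.\tag{12}$$

*3) Extracting an induced matching.* For each $r$ with $\delta_r=1$, choose a neighbor $i_r\in P_r$ of $j_r$. By (12), $i_r\in P^*$, so $(i_r,j_r)$ is a link of $G_p$.

Take two such indices $r<u$. Then $j_u\in Z_{r+1}$.

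- If $i_r$ were adjacent to $j_u$, it would belong to $I_r$.
- We have $i_u\in P^*\subseteq P_r$ and $i_u\in\omega(Z_{r+1})$. So if $i_u$ were adjacent to $j_r$, it would belong to $I_r$.

Both possibilities contradict (12). The chosen links therefore form an induced matching of $G_p$, and $\sum_r\delta_r\le\nu(G_p)$. This proves (10). Finally, $\nu(G_p)\le\nu$ because $G_p$ is an induced subgraph of $G$. $\square$

## APPENDIX C
### PROOF OF THE REGRET BOUND FOR THE ZONAL MECHANISM

The proof uses uniform convergence over a family of price rules, as in [18]. The family is small because of the following count, a bipartite form of the bound in [19].

**Lemma 4.** *There are at most $e^L$ distinct sets $\omega(K)$ with $K\subseteq\Omega_c$.*

*Proof.* Choose $K$ minimal among the sets with a given neighborhood. Each $j\in K$ then has a neighbor adjacent to no other member of $K$. These links form an induced matching, so $|K|\le\nu$. The count is at most $\sum_{l\le\nu}\binom Nl\le(eN/\nu)^\nu$. $\square$

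We also use the bounded-differences inequality [20]. If $F$ is a function of $N$ independent variables and changing one of them changes $F$ by at most $b$, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2Nb^2/8}$ for all real $s$. Consequently, for a family of at most $e^\Lambda$ such functions,

$$\mathbb E\max_F\,(F-\mathbb EF)\le b\sqrt{N\Lambda/2}.\tag{13}$$

Let $W^*(A)$ be the optimal welfare among the agents of $A$, and let $V_z(A)$ be the maximum of $W$ over $\mathcal F_z(A)$. The welfare of Algorithm 2 is $V_{z^A}(B)+V_{z^B}(A)$.

*1) Loss from halving.* Let $\mu_A(p)$ be the quantity $\mu(p)$ for the market on $A$. Call $K$ *closed* if it contains every consumer $j$ with $\omega_j\subseteq\omega(K)$. By Lemma 4, there are at most $e^L$ closed sets. Replacing a set by its closure cannot increase its cut value, so

$$\mu_A(p)\ge\min_{K\text{ closed}}\Big[\sum_{i\in A\cap\omega(K)}S_i(p)+\sum_{j\in(A\cap\Omega_c)\setminus K}D_j(p)\Big].$$

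Each bracket has mean $\phi_p(K)/2\ge\mu(p)/2$ and bounded differences with $b=1$. Apply (13) to the negatives of the brackets and integrate over $p$. By Lemma 3,

$$\mathbb EW^*(A)\ge\tfrac12W^*-\sqrt{NL/2}.\tag{14}$$

*2) Loss from rounding.* Let $x$ be optimal for the rounded market on $A$, and let $\lambda$ be the dual prices used in (4). By complementary slackness, $x$ uses only links with $\lambda_i=\lambda_j$, and each agent's quantity maximizes its rounded profit. Costs were rounded up and utilities down, so $x_i\le S_i(\lambda_i)$ and $x_j\le D_j(\lambda_j)$.

Consider a link $(i,j)$ used by $x$. Dual feasibility gives $z_i^A\le\lambda_i$, and (4) gives $z^A_{i'}\ge\lambda_j$ for all $i'\in\omega_j$. Hence $z_i^A=z_j^A=\lambda_i=\lambda_j$, and so $x\in\mathcal F_{z^A}(A)$.

Rounding lowers the welfare of any trade by an amount between $0$ and $|A|/k$. Thus

$$V_{z^A}(A)\ge W^*(A)-|A|/k.\tag{15}$$

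*3) Loss from using the other half's prices.* By (4), the vector $z^A$ is determined by the $k$ sets

$$\{i:z_i^A\ge l/k\}=\omega(\{j\in A\cap\Omega_c:\lambda_j\ge l/k\}),\qquad l=1,\dots,k.$$

By Lemma 4, it belongs to a fixed family $\mathcal Z$ of at most $e^{kL}$ vectors.

For fixed $z$, adding one agent to a set cannot decrease $V_z$, and it increases $V_z$ by at most one. Indeed, deleting that agent's trades removes at most one unit. In a zone with price $p$, this unit yields at most $p$ to producers and $1-p$ to consumers.

It follows that $V_z(A)-V_z(B)$ has bounded differences with $b=2$. Its mean is zero by symmetry. By (13),

$$\mathbb E\max_{z\in\mathcal Z}\big[V_z(A)-V_z(B)\big]\le\sqrt{2NkL}.\tag{16}$$

*4) Combining the bounds.* Apply (14)–(16) to both halves. The expected loss in one step is at most

$$\frac Nk+\sqrt{2NL}+2\sqrt{2NkL}\ \le\ \frac Nk+3\sqrt{2NkL}.$$

Since $(N/L)^{1/3}\le k\le2(N/L)^{1/3}$, this is at most $7N^{2/3}L^{1/3}$. Summing over the $T$ steps proves (7). $\square$
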